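# When no implicit bias can save adversarial training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training can give a higher robust test error than standard training. Clarysse, Hörrmann and Yang proved this for one estimator, the robust max-margin linear classifier, and conjectured it for other interpolators. We show that, for suitable directed attacks, the failure is information-theoretic. On their noiseless Gaussian model in dimension $d$, we construct a consistent attack under which standard training is robust after one sample. In contrast, every learner that accesses the data through the robust loss stays at chance level with $o(d)$ samples, whatever its architecture, regularizer or optimizer. A gap of order $d$ is the largest possible. We also determine the limiting minimax robust error of these learners. It is given by the known formula for the robust max-margin classifier, with the sample size multiplied by exactly $e$.

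## 1 Introduction

Adversarial training minimizes the worst-case loss over a set of perturbations of each training input [8]. Clarysse, Hörrmann and Yang [3] showed that it can lose to standard training on the very criterion that it targets. Their attacks are *consistent*, meaning that they preserve the true label, and *directed*, meaning that they spend their budget on weakening the signal.

The proof in [3] computes the robust max-$\ell_2$-margin classifier in closed form and shows that it tilts away from the ground truth. This leaves room for a repair. Another model class, another regularizer or early stopping might avoid the tilt. The authors conjecture that other interpolators suffer as well, but treating estimators one at a time cannot exclude every repair.

We keep their distribution and their standard training procedure, enlarge their perturbation set, and treat all estimators at once:

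> *Standard training can be robust while every way of using the robust loss fails.*

Our contributions are the following.

- We give a consistent attack for which standard training needs one sample and every adversarial training method needs $\Omega(d)$. With a linear ground truth, no example can do better than order $d$.
- We compute the limiting minimax robust error of adversarial training under this attack. The best method improves on the formula of [3] by a factor $e$ in sample size.
- We show that a separation against all methods exists at every fixed budget. We also show that the main separation survives when the learner knows the entire perturbation map.

## 2 Robust classification

**Robust error.** An attack assigns to each input $x\in\mathbb R^d$ a set $T(x)\ni x$. A classifier $f:\mathbb R^d\to\{\pm1\}$ has robust error
$$\operatorname{Err}(f)=\mathbb P\big(f(x')\ne y\text{ for some }x'\in T(x)\big).$$
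We identify a vector $w$ with the classifier $\operatorname{sign}\langle w,\cdot\rangle$ and count ties as errors. Training and testing use the same attack. All classifiers and learning rules are measurable.

**Standard training.** As in [3], standard training returns the max-$\ell_2$-margin classifier of the clean data,
$$\hat w_{\rm st}=\arg\max_{\|w\|\le1}\ \min_{i\le n}\ y_i\langle w,x_i\rangle .$$

**Adversarial training.** For a score function $g$ and a surrogate loss $L$, the robust objective is
$$\frac1n\sum_{i=1}^n\ \sup_{x'\in T(x_i)}L\big(y_i\,g(x')\big). \tag{1}$$
It depends on $x_i$ only through the set $T(x_i)$. We therefore call any possibly randomized rule
$$\mathcal A:\ \big(T(x_i),y_i\big)_{i\le n}\ \longmapsto\ f$$
an *adversarial training method*. We put no restriction on its running time or its output.

The definition covers (1) over any model class, with any loss, penalty and optimizer. It covers projected gradient attacks started at a random point of $T(x_i)$. It also covers early stopping and model selection by robust validation error, with the validation points counted in $n$. It excludes procedures that use the clean input separately, such as TRADES [18] or an attack started at $x_i$. Some such exclusion is unavoidable, since standard training is itself a procedure of that kind.

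## 3 Theoretical results

### 3.1 Setting

**Data model.** For a unit vector $\theta$, let $\Pi_\theta=I-\theta\theta^\top$. Under $\mathbb P_{\theta,r}$, the label $y$ is uniform on $\{\pm1\}$ and
$$x=y\,\tfrac r2\,\theta+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2\Pi_\theta).$$
This is the model of [3] with an unknown signal direction. It is noiseless, since $y=\operatorname{sign}\langle\theta,x\rangle$.

**Directed attacks.** The attack in [3] is the segment $\{x+\beta\theta:|\beta|\le\epsilon\}$, with $\epsilon<r/2$. For $n=o(d)$, their Theorem 3.1 gives the robust max-margin classifier the robust error
$$\Phi\big(-(1+o_P(1))\,t\big),\qquad t=\frac{(r/2-\epsilon)^2}{\sigma^2}\sqrt{\frac nd}, \tag{2}$$
where $\Phi$ is the standard normal distribution function. No lower bound for all methods can hold for this attack, because a single segment reveals $\theta$.

We take $\theta$ with positive entries, which one may view as an image of the object. We then use the *relighting attack*
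$$T(x)=\big\{x-y\epsilon\theta+y\,u\ :\ u\in\mathbb R^d_{\ge0},\ \|u\|\le2\epsilon\big\}. \tag{3}$$
The attacker dims the object and then overlays any pattern of the same polarity. The set (3) contains the segment, and it is consistent whenever $\epsilon<r/2$. For every linear classifier with nonnegative weights, including the ground truth, a worst-case point is $x-y\epsilon\theta$, exactly as in [3].

### 3.2 Main results

Let $\tau$ denote the nominal signal strength that survives the attack, and define
$$\Theta=\Big\{(\theta,r):\ \|\theta\|=1,\ \ \min_l\theta_l\ge\tfrac1d,\ \ \big|\tfrac r2-\epsilon-\tau\big|\le\sigma\Big\}.$$
A method may know $\sigma,\epsilon,\tau$ and $\Theta$.

**Theorem 3.1.** *Let $d\to\infty$, and let $n,\sigma,\tau,\epsilon$ depend on $d$ so that*
$$n\to\infty,\qquad \frac nd\to0,\qquad \frac{\tau^2}{\sigma^2}\sqrt{\frac nd}\to t\in(0,\infty),\qquad \epsilon\ge\sigma d\log d .$$
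*Under the attack (3), the following hold.*

1. *Standard training on any number of samples between $1$ and $d$ satisfies*
$$\sup_{(\theta,r)\in\Theta}\mathbb E\operatorname{Err}(\hat w_{\rm st})\to0 .$$
2. *Over all adversarial training methods with $n$ samples,*
$$\inf_{\mathcal A}\ \sup_{(\theta,r)\in\Theta}\ \mathbb E\operatorname{Err}(\mathcal A)\ \to\ \Phi\big(-\sqrt e\;t\big).$$

The proof is in Appendix A. Replacing $n$ by $en$ in (2) gives the limit in part 2. Thus (2), which was derived for one estimator, becomes a limit on all of adversarial training under (3), up to a factor $e$ in sample size. Letting $t$ tend to zero gives the following separation.

**Corollary 3.2.** *For every sequence $n=o(d)$, there are $\sigma,\tau,\epsilon$ with the following property. Standard training on one sample has expected robust error $o(1)$ throughout $\Theta$. Every adversarial training method with $n$ samples has expected robust error at least $\frac12-o(1)$ somewhere in $\Theta$.*

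The range $n=o(d)$ cannot be enlarged by changing the distribution or the attack. Suppose that some linear classifier has a positive robust margin on almost every example. A known support-constraint argument [2], recalled in Appendix A.2, then bounds the expected robust error of the robust max-margin classifier by
$$d/(n+1). \tag{4}$$

### 3.3 Proof idea: decoys and the constant $e$

Call $c=yx-\epsilon\theta$ the *anchor* of an example. The set (3) is a known shape placed at $yc$, so a method learns only $c$ and $y$. For every nonnegative unit vector $\theta'$, the set contains the point $y(c+\epsilon\theta')$. The clean input is one of these points, and the others act as decoys. Standard training sees a signal of strength $r/2$, whereas adversarial training must work with a residue of strength $\tau$.

Consistency limits how well decoys can hide the signal. They must not fool the ground truth, which is why we take them nonnegative. But nonnegative vectors correlate with the all-ones direction, and the learner can exploit this.

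Suppose that $\theta$ is flat on a random fraction $\rho$ of the coordinates. In the sample mean of the anchors, each active coordinate has signal-to-noise ratio $s=n\tau^2/(\sigma^2\rho d)$. For small $\rho$, the squared correlation between $\theta$ and its posterior mean is about
$$\rho\,e^{s}=\frac{n\tau^2}{\sigma^2d}\cdot\frac{e^s}{s}.$$
The first factor is what linear averaging achieves. The second is smallest at $s=1$, where it equals $e$. Conversely, the inequality $e^u\ge eu$ shows that exponentiating the coordinates of the sample mean gains this factor for every nonnegative signal.

The main difficulty is that the model is noiseless. All anchors lie exactly on a hyperplane with normal $\theta$, so two of them would identify $\theta$ under any countable prior. We use a continuous prior and show that these exact constraints reveal only $o(1)$ nats per sample.

### 3.4 Generality of the results

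**Every budget.** In Theorem 3.1 the attack removes almost all of the signal. A separation against all methods also holds at any fixed budget. For an arbitrary unit vector $\theta$, consider the ball whose diameter joins $x$ to $x-y\epsilon\theta$:
$$T(x)=\big\{x':\ \|x'-x+y\tfrac\epsilon2\theta\|\le\tfrac\epsilon2\big\}. \tag{5}$$
This attack is consistent, and it can spend its full budget $\epsilon$ only against the signal.

**Theorem 3.3.** *Fix $0<\epsilon<r/2$ and put $\kappa=\sqrt{r(r-2\epsilon)}/\epsilon$. Let $d\to\infty$ with $n=o(d)$ and $\sigma\sqrt{d/n}\to\gamma\in(0,\infty)$. Under the attack (5), the following hold.*

1. *If $\gamma<\kappa r/2$, the robust error of standard training tends to $0$ in probability.*
2. *If $\gamma>\kappa(r-\epsilon)/2$ and $\theta$ is uniform on the sphere, every adversarial training method has expected robust error at least $\frac12-o(1)$.*
3. *If $\gamma<\kappa(r-\epsilon)/2$, the robust error of the robust max-margin classifier tends to $0$ in probability.*

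Hence there is a window of sample sizes, with ratio $(r/(r-\epsilon))^2$, in which standard training is asymptotically perfect and no adversarial training method beats chance. The proof is in Appendix B.

**A publicly known attack.** Like the segment in [3], the attack (3) depends on $\theta$. The lower bound does not rely on hiding the attack from the learner.

**Corollary 3.4.** *Under the assumptions of Theorem 3.1, there are a finite set $\Theta_0\subset\Theta$ and a single attack $T$ that is almost surely consistent for every member of $\Theta_0$. For this attack, part 1 and the lower bound in part 2 hold with $\Theta_0$ in place of $\Theta$, even for methods that know $T$ and $\Theta_0$.*

**Other attacks and procedures.** If $T(x)=x+K$ for a compact set $K=-K$, as for $\ell_p$ attacks, then $x$ is the centre of $T(x)$. Standard training is then one of our methods, and no such separation exists. The lean of (3) and (5) towards the decision boundary is therefore essential.

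Our bounds do apply to robust self-training whose student minimizes (1). Even with perfect pseudo-labels, the student in Corollary 3.2 needs $\Omega(d)$ examples in total.

## 4 Related work

**Failures of particular estimators.** The closest work is [3], from which we take the data model, the question and Lemma A.1. Raghunathan et al. [12] show that consistent perturbations can increase the standard error of minimum-norm regression. Peng [11] shows that adversarial risk minimization over shallow ReLU networks can miss the minimax rate for regression estimation. These results concern specified estimators.

**Lower bounds for families of learners.** Montasser, Hanneke and Srebro show that all proper learners can fail to learn robustly [9]. In [10] they show the same for all *local* learners, which see the triples $(x_i,y_i,T(x_i))$. Our definition is a restriction of theirs. In their example, the successful learner uses global knowledge of $T$. In ours, the successful learner ignores $T$ altogether. The clean input acts here as privileged information in the sense of Vapnik and Vashist [15].

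**Sample complexity of robust learning.** The Gaussian lower bounds in [4, 13] hold for every learner, including standard training, so they do not separate the two approaches. Hanneke and Shaeiri [6] show that robust PAC learning has the same worst-case rates as ordinary PAC learning. Our results locate a gap between two ways of accessing the data within those worst-case rates.

**Techniques.** Sparse priors and second-moment bounds are standard in high-dimensional classification [5, 7]. The passage from cumulative to one-step relative entropy follows Yang and Barron [17]. Bounding robust error by coupling the two classes is as in [1].

## 5 Future work

Under the attacks studied here, a repair of adversarial training has to use the clean inputs. It remains to find out how much weight a procedure such as TRADES must give them.

Our sharp constant is specific to nonnegative decoys. Consistency forces decoys to be almost nonnegatively correlated once the attack removes most of the signal. We do not know whether another family of this kind gives a constant below $e$.

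## References

[1] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[2] G. Calafiore, M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming* 102, 2005.

[3] J. Clarysse, J. Hörrmann, F. Yang. Why adversarial training can hurt robust accuracy. arXiv:2203.02006, 2022.

[4] C. Dan, Y. Wei, P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. ICML, 2020.

[5] J. Jin. Impossibility of successful classification when useful features are rare and weak. *PNAS* 106, 2009.

[6] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[7] Yu. I. Ingster, C. Pouet, A. B. Tsybakov. Sparse classification boundaries. arXiv:0903.4807, 2009.

[8] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

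[9] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.

[10] O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. arXiv:2209.07369, 2022.

[11] J. Peng. On optimality of adversarial training for shallow ReLU networks in regression. arXiv:2612.32116, 2026.

[12] A. Raghunathan, S. M. Xie, F. Yang, J. Duchi, P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. ICML, 2020.

[13] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Madry. Adversarially robust generalization requires more data. NeurIPS, 2018.

[14] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

[15] V. Vapnik, A. Vashist. A new learning paradigm: learning using privileged information. *Neural Networks* 22, 2009.

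[16] Y. Polyanskiy, Y. Wu. *Information Theory: From Coding to Learning.* Cambridge University Press, 2025.

[17] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27, 1999.

[18] H. Zhang, Y. Yu, J. Jiao, E. Xing, L. El Ghaoui, M. Jordan. Theoretically principled trade-off between robustness and accuracy. ICML, 2019.

## A Theoretical statements for the relighting attack

We begin with two lemmas. The first restates Lemmas A.1 and A.2 of [3].

**Lemma A.1.** *Let $z_i=a\theta+\xi_i$ for $i\le n$, where $a>0$ and the $\xi_i\sim\mathcal N(0,\sigma^2\Pi_\theta)$ are independent. Let $\zeta$ be the shortest vector in the convex hull of the $\xi_i$. The unit vector that maximizes $\min_i\langle w,z_i\rangle$ is proportional to $a\theta+\zeta$, which is a convex combination of the $z_i$. If $n=o(d)$, then $\|\zeta\|=(1+o_P(1))\sigma\sqrt{d/n}$.*

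*Proof.* The maximizer points at the shortest vector in the convex hull of the $z_i$. This vector is $a\theta+\zeta$, because $\xi_i\perp\theta$.

Let $\Xi$ be the matrix with rows $\xi_i$. For $n\le d-1$, its $n$ singular values lie within $\sigma(\sqrt n+u)$ of $\sigma\sqrt{d-1}$ with probability at least $1-2e^{-u^2/2}$ [14, Corollary 5.35]. Every probability vector in $\mathbb R^n$ has norm at least $n^{-1/2}$, with equality for the uniform one. Hence $s_{\min}(\Xi)\le\sqrt n\,\|\zeta\|\le s_{\max}(\Xi)$. ∎

For the rest of Appendix A, we rescale so that $\sigma=1$ and take $d$ large. Constants $C,C_0$ are absolute, and $g,g_1,g_2,\dots$ are independent standard Gaussian vectors. Write $a=r/2-\epsilon$. The assumptions of Theorem 3.1 give $\tau\to\infty$, so $a/\tau\to1$ uniformly on $\Theta$.

The anchor is independent of the label and has the law of $a\theta+\Pi_\theta g$. For nonzero $w\ge0$, the minimum of $y\langle w,x'\rangle$ over (3) equals $\langle w,c\rangle$. Therefore
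$$\operatorname{Err}(w)=\Phi\Big(-\frac{a\langle w,\theta\rangle}{\|\Pi_\theta w\|}\Big)\le\Phi\Big(-\frac{a\langle w,\theta\rangle}{\|w\|}\Big). \tag{6}$$

**Lemma A.2.** *Under the assumptions of Theorem 3.1, there is a prior on $\Theta$ with the following property. Let $f$ be any classifier computed from $(c_i,y_i)_{i\le n}$ and independent randomness. For a fresh pair $(c,y)$,*
$$\mathbb P\big(f(yc)\ne y\big)\ge\Phi(-\sqrt e\,t)-o(1).$$
*The probability includes the draw from the prior, and the $o(1)$ term does not depend on the rule.*

The proof is in Section A.4.

### A.1 Proof of Theorem 3.1

**Proof of 1.** Each coordinate of $y_ix_i$ is Gaussian, with mean at least $\epsilon/d\ge\log d$ and variance at most $1$. There are at most $d^2$ such coordinates. Hence all are positive with probability at least $1-d^2e^{-(\log d)^2/2}$.

On this event, Lemma A.1 gives $\hat w_{\rm st}\propto\frac r2\theta+\zeta\ge0$. Moreover, $\|\zeta\|\le\|\xi_1\|\le2\sqrt d$ with probability tending to one. Since $r/2\ge d\log d$, we get $\langle\hat w_{\rm st},\theta\rangle\to1$ in probability, uniformly on $\Theta$. Now (6) and $a\to\infty$ prove the claim.

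**Proof of 2, lower bound.** The pair $(T(x_i),y_i)$ is a known function of $(c_i,y_i)$. For a test example, $yc\in T(x)$. Hence Lemma A.2 applies to every adversarial training method.

**Proof of 2, upper bound.** Fix $M\ge2$ and let
$$\psi(u)=\begin{cases}e^u,&u\le M,\\ e^M(1+u-M),&u>M.\end{cases}$$
This function is positive, convex, $e^M$-Lipschitz and at most $e^u$. For $Z\sim\mathcal N(0,1)$, put $F(u)=\mathbb E\psi(u+Z)$ and $\delta=\Phi(4-M)$. We claim that
$$F(u)\ge(1-\delta)\,e^{3/2}u\qquad\text{for all }u\ge0. \tag{7}$$
For $u\le3$,
$$F(u)\ge\mathbb E\big[e^{u+Z}\mathbf 1\{Z\le M-3\}\big]=(1-\delta)e^{u+1/2},$$
and $e^u\ge eu$. For $u\ge3$, Jensen's inequality and the tangent of $\psi$ at $2$ give
$$F(u)\ge\psi(u)\ge e^2(u-1)\ge\tfrac23e^2u\ge e^{3/2}u.$$

The anchor $c_i$ is the coordinatewise minimum of $y_iT(x_i)$, so a method can compute $Y=n^{-1/2}\sum_ic_i$. Let it output $w=\psi(Y)$, with $\psi$ applied coordinatewise.

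Write $Y=s\theta+\Pi_\theta g$ with $s=a\sqrt n$. Then $s\to\infty$ and $s=o(\sqrt d)$. The vector $w^\circ=\psi(s\theta+g)$ satisfies $\|w-w^\circ\|\le e^M|\langle\theta,g\rangle|=O_P(1)$.

The variable $\langle\theta,w^\circ\rangle$ has variance at most $e^{2M}$. By (7), its mean is
$$\sum_l\theta_lF(s\theta_l)\ge(1-\delta)e^{3/2}s.$$
Since $\mathbb E\psi(Z)^2\le e^2$, we also have
$$\|w^\circ\|\le\|\psi(g)\|+e^Ms\le(e+o_P(1))\sqrt d.$$
Thus, uniformly on $\Theta$,
$$\frac{a\langle w,\theta\rangle}{\|w\|}\ge\big(1-\delta-o_P(1)\big)\sqrt e\;a^2\sqrt{\frac nd}=(1-\delta)\sqrt e\,t-o_P(1).$$
Apply (6), and then let $M\to\infty$. ∎

### A.2 Proof of Corollary 3.2 and of (4)

A method with $n$ samples is also a method with $n'=\max\{n,\lceil\sqrt d\rceil\}$ samples. For each fixed $t$, Theorem 3.1 applies to $n'$ with $\sigma=1$, $\epsilon=d\log d$ and $\tau^2=t\sqrt{d/n'}$. Letting $t\to0$ slowly enough with $d$ proves the corollary.

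For (4), take $n+1$ examples and define the closed convex sets
$$K_i=\{w:\ y_i\langle w,x'\rangle\ge1\text{ for all }x'\in T(x_i)\}.$$
The robust max-margin classifier is proportional to the shortest vector $w^*$ of their nonempty intersection. Apply Helly's theorem to the $K_i$ together with the open ball $\{\|w\|<\|w^*\|\}$. It shows that at most $d$ of the $K_i$ already determine $w^*$.

Leaving out any other example does not change $w^*$, so that example is robustly classified by the solution trained without it. Exchangeability gives (4). ∎

### A.3 Proof of Corollary 3.4

Partition $\mathbb R^d$ into the cubes of the grid $d^{-1}\mathbb Z^d$. They have diameter $d^{-1/2}$. Let $\operatorname{low}(c)$ and $\operatorname{cen}(c)$ be the lowest corner and the centre of the cube containing $c$. Every coordinate of an anchor has positive variance, so anchors almost surely avoid the cube boundaries.

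For $(\theta,r)\in\Theta$, define
$$T_{\theta,r}(x)=\{y(\operatorname{low}(c)+u):\ u\ge0,\ \|u\|\le2\epsilon\}.$$
This set contains $x$, and it contains $y\operatorname{cen}(c)=\operatorname{cen}(yc)$. It is consistent because $a>d^{-1/2}$. For $w\ge0$, the rounding changes the argument of the bound (6) by at most $d^{-1/2}$. Hence part 1 of Theorem 3.1 still holds.

A method now sees only $(\operatorname{cen}(c_i),y_i)_{i\le n}$, and its output $f$ has robust error at least $\mathbb P(f(\operatorname{cen}(yc))\ne y)$. Lemma A.2, applied to $f\circ\operatorname{cen}$, bounds the prior average of this probability from below.

This probability depends on $(\theta,r)$ only through the joint law of $n+1$ rounded anchors. That law is continuous in total variation, because $a\theta+\Pi_\theta g$ is continuous in $(\theta,r)$ and almost surely avoids the boundaries. Since $\Theta$ is compact, we can replace the prior by one with finite support $\Theta_0$. This changes the probability by at most $1/d$ for all methods at once.

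Finally, the hyperplanes $\{\langle\theta,x\rangle=\pm r/2\}$ for $(\theta,r)\in\Theta_0$ are distinct. A sample from any member almost surely lies on exactly one of them, and this hyperplane determines $\theta$, $r$ and $y$. Set $T(x)=T_{\theta,r}(x)$ at such points and $T(x)=\{x\}$ elsewhere. ∎

### A.4 Proof of Lemma A.2

We use standard facts about relative entropy [16]: the chain rule, Pinsker's inequality, weak lower semicontinuity, and the bound $\mathrm{KL}\le\log(1+\chi^2)$. We write $\varphi$ for the standard Gaussian density in any dimension.

#### A.4.1 The prior

Set
$$k=n\tau^2,\qquad\rho=\frac kd,\qquad\eta=\frac1{2\tau},\qquad b=\frac{2\sqrt k}{d},\qquad N=n+\Big\lceil\frac n\tau\Big\rceil .$$
Then $\rho\tau^2\to t^2$, $\rho\to0$, $k\to\infty$, $N/n\to1$ and $N/k\le2/\tau^2$.

Under a law $\pi$, let $V\in\mathbb R^d$ have independent coordinates. Each is $0$ with probability $1-\rho$ and is otherwise uniform on $[1,1+\eta]$. Let $S$ be the support of $V$, and put $W=V+b\mathbf 1$ and $\theta=W/\|W\|$.

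The event $G=\{k/2\le|S|\le2k\}$ has $\pi(G)\to1$. Since $b\sqrt d=2\sqrt\rho$, on $G$ we have
$$\sqrt{k/2}\le\|W\|\le2\sqrt k,\qquad\min_l\theta_l\ge1/d .$$

We compare two laws for $(c_1,\dots,c_N)$.

- Under $P$, draw $V\sim\pi(\cdot\mid G)$ and an independent $Z_0\sim\mathcal N(0,1)$. Put $a=\|W\|/\sqrt n+Z_0/\sqrt N$ and $c_i=a\theta+\Pi_\theta g_i$.
- Under $Q$, draw $V\sim\pi$ and put $c_i=W/\sqrt n+g_i$.

Under $P$, the $c_i$ are anchors from $\mathbb P_{\theta,r}$ with $r=2(\epsilon+a)$. We have $\sqrt{|S|}=\sqrt k+O_P(1)$ and $\sqrt{|S|}\le\|V\|\le(1+\eta)\sqrt{|S|}$. Hence
$$\tau-o_P(1)\le a\le\tau+\tfrac12+o_P(1),$$
and $(\theta,r)\in\Theta$ with probability tending to one.

The prior in the lemma is the law of $(\theta,r)$ conditioned on this event. The conditioning changes probabilities by $o(1)$, so it suffices to work under $P$.

#### A.4.2 The exact constraints reveal little

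We prove that
$$\mathrm{KL}(P\|Q)\le CN\rho+o(1). \tag{8}$$

Apply an orthogonal transformation to the sample index, with first output $Y=N^{-1/2}\sum_ic_i$ and remaining outputs $H_2,\dots,H_N$. Let $\lambda=\sqrt{N/n}$. Given $V$, these vectors are independent under both laws.

Under both laws, $Y\sim\mathcal N(\lambda W,I)$ given $V$. Under $P$, the term $Z_0$ supplies the missing variance along $\theta$. The $H_i$ have law $\mathcal N(0,\Pi_\theta)$ under $P$ and $\mathcal N(0,I)$ under $Q$.

For $0<\alpha<1$, define $P_\alpha$ by replacing the covariance of the $H_i$ under $P$ with $I-\alpha\theta\theta^\top$. Let $\varphi_{\alpha,\theta}$ be the corresponding density. For unit vectors with $R=\langle\theta,\theta'\rangle$, Gaussian integration gives
$$\int\frac{\varphi_{\alpha,\theta}\,\varphi_{\alpha,\theta'}}{\varphi}=\det\big(I-\alpha^2\theta\theta^\top\theta'\theta'^\top\big)^{-1/2}\le(1-R^2)^{-1/2}.$$

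Let $q$ be the density of $Y$ under $Q$. Define a probability law $\nu$ on pairs $(V,V')$ by
$$\frac{d\nu}{d(\pi\otimes\pi)}=\int\frac{\varphi(z-\lambda W)\,\varphi(z-\lambda W')}{q(z)}\,dz .$$
Bound $\mathrm{KL}(P_\alpha\|Q)$ by $\log(1+\chi^2)$, expand the square, and let $\alpha\uparrow1$. Lower semicontinuity yields
$$\mathrm{KL}(P\|Q)\le-2\log\pi(G)+\log\mathbb E_\nu\big[\mathbf 1_{G\times G}\,(1-R^2)^{-N/2}\big]. \tag{9}$$

The law $\nu$ is a product over coordinates. After a shift by $\lambda b$, each factor of $q$ is at least $(1-\rho)\varphi$. Hence each factor of the density of $\nu$ is at most
$$\frac{e^{\lambda^2V_lV_l'}}{1-\rho}\le\frac{e^{2\cdot\mathbf 1\{l\in S\cap S'\}}}{1-\rho}.$$
Let $J=|S\cap S'|$. This bound has two consequences.

- Under $\nu$, the variable $J$ is binomial with $d$ trials and success probability at most $8\rho^2$.
- On $G\times G$, the density of $\nu$ is at most $(1-\rho)^{-d}e^{4k}\le e^{6k}$.

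On $G\times G$ we also have
$$0\le R\le\frac{(1+\eta)^2J+4(1+\eta)kb+b^2d}{k/2}\le\frac{3J}k+\rho .$$
We split the expectation in (9) according to the size of $J$.

**Small overlap.** If $J\le k/10$, then $R\le1/2$, and so $(1-R^2)^{-1/2}\le e^R$. This part is at most
$$e^{N\rho}\,\mathbb E_\nu e^{3NJ/k}\le\exp\big(N\rho+8d\rho^2(e^{3N/k}-1)\big)\le e^{CN\rho}.$$
The last step uses $N/k\to0$ and $d\rho^2/k=\rho$.

**Large overlap.** We pass to $\pi\otimes\pi$ at the cost of the factor $e^{6k}$. Under this law, $J$ is binomial with mean $\rho k$. By the Chernoff bound, the event $J>k/10$ has probability at most $(10e\rho)^{k/10}$.

Condition on $V$ and $S'$ within $G\times G$. This fixes $J$ and $p=|S'|\in[k/2,2k]$. The restriction $W'_{S'}$ is uniform on a cube of side $\eta$ in $\mathbb R^p$. Write its distance to the line $\mathbb RW_{S'}$ as $D\eta\sqrt p$. Then
$$\sqrt{1-R^2}=\frac{\operatorname{dist}(W',\mathbb RW)}{\|W'\|}\ge\frac{D\eta\sqrt p}{2\sqrt k}\ge\frac{D}{6\tau}.$$

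The part of the cube where $D\le u$ lies in a cylinder of height $\eta\sqrt p$ and radius $u\eta\sqrt p$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Therefore
$$\mathbb P(D\le u)\le(C_0u)^{p-1}.$$
Since $N\le(p-1)/2$, integration gives
$$\mathbb ED^{-N}\le C_0^N\,\frac{p-1}{p-1-N}\le2C_0^N.$$
The large-overlap part is thus at most
$$2e^{6k}\,(6C_0\tau)^N\,(10e\rho)^{k/10}.$$
This tends to zero, because $N\log(6C_0\tau)=o(k)$, $\rho\to0$ and $k\to\infty$. Substituting both parts into (9) proves (8).

#### A.4.3 The law of the next anchor

Let $P_j$ and $Q_j$ be the conditional laws of $c_{j+1}$ given $c_1,\dots,c_j$. By the chain rule and (8), some index $j\in\{n,\dots,N-1\}$ satisfies
$$\mathbb E_P\,\mathrm{KL}(P_j\|Q_j)\le\frac{CN\rho+o(1)}{\lceil n/\tau\rceil}\le2C\rho\tau+o(1)=o(1). \tag{10}$$
Fix this index. From now on, let $\lambda=\sqrt{j/n}$, which tends to $1$, and let $Y=j^{-1/2}\sum_{i\le j}c_i$.

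Under $Q$, the posterior of $V$ given $c_1,\dots,c_j$ is a product law. Let $\bar V$ be its mean, and let $U,U'$ be independent and uniform on $[1,1+\eta]$. In Bayes' formula, we keep only the atom at zero in the denominator. This gives
$$0\le\bar V_l\le\frac{\rho(1+\eta)}{1-\rho}\ \mathbb E_U\exp\Big(\lambda U(Y_l-\lambda b)-\frac{\lambda^2U^2}2\Big).$$

We evaluate this function of the data under $P$. Given $V$, the variable $Y_l-\lambda b$ is then Gaussian, with mean $\lambda V_l$ and variance at most $1$. Squaring and integrating gives
$$\mathbb E_P[\bar V_l^2\mid V]\le\Big(\frac{\rho(1+\eta)}{1-\rho}\Big)^2\ \mathbb E_{U,U'}\exp\big(\lambda^2UU'+\lambda^2(U+U')V_l\big).$$
The right side is $(e+o(1))\rho^2$ for $l\notin S$. It is $O(\rho^2)$ for the at most $2k=o(d)$ remaining coordinates. Since $d\rho^2=n\rho\tau^2$, we obtain
$$\mathbb E_P\|\bar V\|^2/n\le e\,t^2+o(1). \tag{11}$$

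Next we compare $Q_j$ with $\Gamma=\mathcal N(\bar m,I)$, where $\bar m=(\bar V+b\mathbf 1)/\sqrt n$. Let $X,X'$ be independent copies of $V-\bar V$ under the $Q$-posterior. Then
$$1+\chi^2(Q_j\|\Gamma)=\prod_l\mathbb E\,e^{X_lX_l'/n}.$$
We have $\mathbb EX_l=0$, $|X_l|\le2$ and $\mathbb EX_l^2\le2\bar V_l$. For $n\ge4$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ therefore gives
$$\mathrm{KL}(Q_j\|\Gamma)\le4\|\bar V\|^2/n^2.$$
By (11) and $n\to\infty$, the expectation of this bound under $P$ tends to zero. Together with (10) and Pinsker's inequality, this shows that
$$\mathbb E_P\,\mathrm{TV}(P_j,\Gamma)\to0. \tag{12}$$

#### A.4.4 Conclusion

Use $c_{j+1}$ as the test anchor. Condition on $c_1,\dots,c_j$, on the training labels and on the randomness of the rule. This fixes $f$, and the test anchor has law $P_j$.

The optimal error for distinguishing $\mathcal N(\bar m,I)$ from $\mathcal N(-\bar m,I)$ with equal priors is $\Phi(-\|\bar m\|)$. Hence the conditional probability that $f(yc_{j+1})\ne y$ is at least
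$$\Phi(-\|\bar m\|)-\mathrm{TV}(P_j,\Gamma).$$
By (11) and $b\sqrt d\to0$, we have $\mathbb E_P\|\bar m\|\le\sqrt e\,t+o(1)$. The function $u\mapsto\Phi(-u)$ is convex and decreasing on $[0,\infty)$. Jensen's inequality and (12) complete the proof. ∎

## B Proof of Theorem 3.3

Put $m=(r-\epsilon)/2$. The set (5) is the ball of radius $\epsilon/2$ around $yc$, where now $c=yx-\frac\epsilon2\theta$. The vector $c$ is independent of $y$ and has the law of $m\theta+\sigma\Pi_\theta g$. The assumptions force $\sigma\to0$. Since $1+\kappa^2=(2m/\epsilon)^2$, every $a>0$ satisfies
$$\frac{ma}{\sqrt{a^2+\gamma^2}}>\frac\epsilon2\iff\gamma<\kappa a, \tag{13}$$
and the same equivalence holds with both inequalities reversed.

**Proof of 1 and 3.** A unit vector $w$ classifies an example robustly exactly when $\langle w,c\rangle>\epsilon/2$. Standard training is the max-margin classifier of Lemma A.1 with $a=r/2$. The robust max-margin classifier maximizes $\min_i\langle w,c_i\rangle-\epsilon/2$ over unit vectors, so it is the classifier of Lemma A.1 with $a=m$.

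In both cases, $\langle w,c\rangle\to ma/\sqrt{a^2+\gamma^2}$ in probability for a fresh example. Now apply (13).

**Proof of 2.** A method sees the independent labels and the matrix $B$ with rows $c_1,\dots,c_n$. Let $E_B$ be the orthogonal projection onto the row space of $B$. Let $F_B=2E_B-I$, and put $\theta'=F_B\theta$.

We first show that $(B,\theta')$ and $(B,\theta)$ have the same law. The law of $(B,\theta)$ is invariant when one orthogonal map is applied to $\theta$ and to all the $c_i$. The same holds for $(B,\theta')$. Let $O$ be an independent Haar-distributed orthogonal map. Given $(B,\theta)$, the map $OF_B$ is also Haar-distributed. Since $F_B$ fixes every $c_i$, applying $OF_B$ to $(B,\theta)$ gives the same result as applying $O$ to $(B,\theta')$. The two laws therefore agree.

We may thus evaluate the error on the positive class under $\theta$ and the error on the negative class under $\theta'$. Use one Gaussian vector $g$ for both. The two test balls then have centres $m\theta+\sigma\Pi_\theta g$ and $-m\theta'+\sigma\Pi_{\theta'}g$. Their distance is at most
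$$\Delta=2m\|E_B\theta\|+\sigma|\langle\theta,g\rangle|+\sigma|\langle\theta',g\rangle| .$$
If $\Delta\le\epsilon$, the balls intersect, and every classifier errs on at least one of them. Hence
$$\mathbb E\operatorname{Err}(\mathcal A)\ge\tfrac12\,\mathbb P(\Delta\le\epsilon).$$

It remains to compute $\|E_B\theta\|$. Write $B=m\mathbf 1\theta^\top+\Xi$ with $\Xi\theta=0$, and let $h=\mathbf 1^\top(\Xi\Xi^\top)^{-1}\mathbf 1$. The singular value bounds in Lemma A.1 give $h\to\gamma^{-2}$ in probability. By the Sherman–Morrison formula,
$$\|E_B\theta\|^2=m^2\,\mathbf 1^\top\big(m^2\mathbf 1\mathbf 1^\top+\Xi\Xi^\top\big)^{-1}\mathbf 1=\frac{m^2h}{1+m^2h}.$$
Thus $\Delta\to2m^2/\sqrt{m^2+\gamma^2}$ in probability. By (13), this limit is smaller than $\epsilon$ when $\gamma>\kappa m$. ∎
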